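\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath}
\usepackage{algorithmic,algorithm}
\usepackage[square]{natbib}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\Expect}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ties}{\mathop{\mathrm{ties}}}
\newcommand{\Round}{\mathrm{Round}}

\title{Rounding Permutation Problems with Monge Costs\\ and Two-Variable Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Semi-supervised seriation looks for a permutation of $n$ items that minimizes a 2-SUM objective under linear constraints on positions. Feasibility alone is NP-hard, so we allow ties. We consider nonnegative objectives made of unary terms and pairwise Monge terms, under linear constraints that involve at most two positions each and are satisfied by some permutation. In randomized quasi-polynomial time, we find positions in $\{1,\ldots,n\}$ that satisfy all constraints exactly, put polylogarithmically many items in each position, and cost $O(\log^2 n)$ times the best feasible permutation. The cost factor is $1+o(1)$ when no inequality has two coefficients of the same sign, as with precedence and mate pair constraints. In polynomial time, the same holds with $O(n^\epsilon)$ items per position, for any fixed $\epsilon>0$. With three variables per constraint, avoiding $\Omega(n^{1/5})$ ties is NP-hard. The main tool is a recursive max-min rounding of Sherali--Adams relaxations. It also gives a polylogarithmic approximation, in randomized quasi-polynomial time, for the directed min-max $s$-$t$ cut problem with any number of cost functions.
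\end{abstract}

\maketitle

\section{Introduction}

We consider the problem of placing $n$ items in $n$ positions along a line when both the objective and the constraints are built from pairs of items. The motivating example is {\em semi-supervised seriation}, introduced by \citet{Foge13}. Given a nonnegative similarity matrix $A$ and a vector $y\in\reals^n$, one minimizes the 2-SUM objective $\sum_{ij}A_{ij}(y_{\pi(i)}-y_{\pi(j)})^2$ over the permutations $\pi$ that agree with some prior knowledge. In archeology, this knowledge says that one grave predates another, $\pi(i)<\pi(j)$. In genome assembly, it comes from mate pairs, $a\leq\pi(i)-\pi(j)\leq b$.

Without noise or side constraints, seriation is solved by a spectral algorithm \citep{Atki98}, and the resulting order minimizes 2-SUM for equally spaced $y$ \citep{Foge13,Laur15}. To handle side constraints, \citet{Foge13} relax permutations to doubly stochastic matrices, and \citet{Lim14} give a smaller formulation based on sorting networks. These relaxations accept arbitrary linear constraints on positions, but no guarantee is given for the rounded solution. Some compromise is unavoidable. The constraints $|\pi(i)-\pi(j)|\leq b$ encode graph bandwidth, which is NP-hard to approximate within any constant \citep{Dube11}. Even without constraints, deciding whether the optimum is zero for a general $y$ contains balanced graph partitioning, and is NP-hard \citep{Andr06}. We therefore keep the side constraints exact and let a few items share a position, as is customary for assignment problems \citep{Shmo93}.

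On the approximation side, polylogarithmic ratios are known for bandwidth and for 2-SUM with equally spaced $y$ \citep{Feig00,Blum00,Duna01}. They rest on metric embeddings, which exploit the fact that only differences of positions matter. For general pairwise terms, dropping the requirement that positions be distinct leaves a minimum cut or a 2-SAT problem \citep{Hoch93,Ishi03,Schl06}. Restoring it adds one budget constraint per position, and leads to the {\em min-max cut} problem of robust optimization, where a single $s$-$t$ cut must be cheap for $m$ cost functions at once. The standard ratio for this problem is $m$ \citep{Aiss09}, and a ratio $\log^{1-\epsilon}m$ would put NP in quasi-polynomial time \citep{Kasp09}. The closest positive results we know concern min-max shortest {\em paths}, for which \citet{Li24} and \citet{Maka24} obtain polylogarithmic ratios in quasi-polynomial time. They split a path at an intermediate vertex and round the two halves independently. Cuts in general graphs have no such decomposition, and we know of no comparable bound for them.

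We make two contributions. The first is a rounding procedure that meets many budget constraints on a cut simultaneously. On directed graphs with $N$ nodes, it approximates min-max cut within $O(\log^{18}N\,\log mN)$ in time $N^{O(\log N/\log\log N)}$, and within $O(N^\epsilon\log mN)$ in polynomial time (Corollary~\ref{cor:minmax}). We write the fractional cut as a max-min of functions, each determined by the relaxation conditioned on one event, in such a way that only events of small mass matter. These functions are rounded independently and recombined by unions and intersections. Several ingredients are borrowed. The max-min formula is a two-level variant of the extension formula of \citet{McSh34}, and we isolate its optimal terms using the exponential shifts of \citet{Mill13,Mill15}. Recursive conditioning, analyzed by induction on exponential moments, is used for paths in the works above.

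The second contribution shows that the number of variables per constraint governs how many ties are needed. Suppose that the objective is a sum of nonnegative unary and pairwise Monge terms, which covers 2-SUM for every $y$. Suppose also that the constraints are lists of allowed positions and linear inequalities in two positions, and that some permutation satisfies them. In randomized time $n^{O(\log n/\log\log n)}$, we find positions that satisfy every constraint, with $O(\log^{21}n)$ items per position. In polynomial time, we get $O(n^\epsilon)$ items per position. The cost is at most $O(\log^2n)$ times that of the best feasible permutation, and at most $1+o(1)$ times when the inequalities are monotone, as in both examples above (Theorem~\ref{th:main}). With three variables per constraint, it is NP-hard to avoid $\Omega(n^{1/5})$ ties, even if fractional positions are allowed (Proposition~\ref{prop:three}). We have not optimized exponents, and the linear programs we use are too large to be practical.

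In Section~\ref{s:cuts}, we reduce permutation problems to cut problems with budgets. Section~\ref{s:relax} describes their relaxations. Section~\ref{s:algos} presents the rounding algorithm and its analysis. Section~\ref{s:apps} derives the approximation results and the lower bound.

\subsection*{Notation.} We write $[n]=\{1,\ldots,n\}$, and $\mathcal P\subset[n]^n$ for the set of permutation vectors. For $x\in[n]^n$, we let $\ties(x)=\max_t|\{i:x_i=t\}|$. An {\em arc} on a finite set $V$ is a pair $(u,v)\in V^2$, and a set $S\subset V$ {\em cuts} it if $u\in S$ and $v\notin S$. A {\em weight} is a function $w:V^2\to\reals_+$, and $w(S)$ is the total weight of the arcs cut by $S$. We identify $u\in V$ with the Boolean variable indicating $u\in S$, and write $\bar u=1-u$, so that $w(S)=\sum_{u,v}w(u,v)\,u\bar v$. We write $z_+=\max\{z,0\}$. Input data are rational, and running times omit a factor polynomial in the input length.

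\section{Seriation, Monge costs \& cuts}\label{s:cuts}

\subsection{Pairwise permutation problems}
We first specify the objectives we can handle.

\begin{definition}{\bf (Monge functions)}
A function $\phi:[n]^2\to\reals$ is Monge iff, for all $2\leq s,t\leq n$,
\[
\phi(s,t)-\phi(s-1,t)-\phi(s,t-1)+\phi(s-1,t-1)\leq0 .
\]
\end{definition}

Given nonnegative functions $\phi_i$, nonnegative Monge functions $\phi_{ij}$ and lists $L_i\subset[n]$, we study
\begin{equation}\label{eq:perm}
\begin{array}{ll}
\mbox{minimize} & \Phi(x)=\sum_i\phi_i(x_i)+\sum_{i<j}\phi_{ij}(x_i,x_j)\\
\mbox{subject to} & x_i\in L_i,\quad i=1,\ldots,n,\\
& a_rx_{i_r}+b_rx_{j_r}\leq c_r,\quad r=1,\ldots,p,\\
& x\in\mathcal P .
\end{array}
\end{equation}
The first two lines of constraints are the {\em side constraints}. The problem is {\em monotone} if $a_rb_r\leq0$ for all $r$.

Once $y$ is sorted, $(s,t)\mapsto(y_s-y_t)^2$ is Monge. Semi-supervised seriation with precedence and mate pair constraints is thus a monotone instance of~\eqref{eq:perm}. So is the quadratic assignment problem with a nonnegative flow matrix and a nonnegative Monge distance matrix. General instances also capture any convex constraint on two positions, since the grid points of a planar convex set are cut out by the inequalities describing their convex hull.

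\subsection{Cuts with budgets}
Let $V$ be a set of $N$ nodes, including a source $\top$ and a sink $\bot$. Given a set $\mathcal H$ of {\em hard} arcs and weights $w_0,\ldots,w_m$, with $m\geq1$, consider
\begin{equation}\label{eq:cut}
\begin{array}{ll}
\mbox{minimize} & w_0(S)\\
\mbox{subject to} & \top\in S,\quad\bot\notin S,\\
& S\mbox{ cuts no arc of }\mathcal H,\\
& w_c(S)\leq1,\quad c=1,\ldots,m.
\end{array}
\end{equation}
The last line lists the {\em budgets}. In the {\em 2-SAT version} of~\eqref{eq:cut}, the nodes come in pairs of opposite literals $\{u,\neg u\}$, and the first line is replaced by the condition that $S$ contain exactly one literal of each pair. Cutting $(u,v)$ then means violating the clause $\neg u\vee v$. Such a set cuts $(u,v)$ iff it cuts the {\em mirror} arc $(\neg v,\neg u)$, so in this version we assume without loss of generality that $\mathcal H$ and all weights are invariant under mirroring. The next lemma combines standard encodings \citep{Hoch93,Ishi03,Schl06}.

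\begin{lemma}\label{lem:encode}
From an instance of~\eqref{eq:perm} with $n\geq2$, we can build in polynomial time an instance of the 2-SAT version of~\eqref{eq:cut}, with $m=n$ and $n\leq N\leq2n^2$, and a constant $\Phi_0\geq0$, with the following property. The sets $S$ that satisfy all constraints except possibly the budgets are in bijection with the vectors $x\in[n]^n$ that satisfy the side constraints, and
\[
\Phi(x)=\Phi_0+w_0(S),\qquad\ties(x)=\max_{1\leq c\leq m}w_c(S).
\]
If~\eqref{eq:perm} is monotone, the same holds with problem~\eqref{eq:cut} itself.
\end{lemma}
\begin{proof}
For $2\leq t\leq n$, create a node $z_{it}$ standing for $x_i\geq t$. Set $z_{i1}=\top$ and $z_{i,n+1}=\bot$, and make the {\em order arcs} $(z_{i,t+1},z_{it})$ hard. The sets that contain $\top$, omit $\bot$ and cut no order arc correspond to the vectors $x\in[n]^n$. The arc $(z_{it},z_{i,t+1})$ is cut iff $x_i=t$. We give it weight one in $w_t$, and make it hard if $t\notin L_i$.

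An inequality $ax_i+bx_j\leq c$ is equivalent to the implications
\[
ax_i\geq as\ \Longrightarrow\ bx_j\leq c-as,\qquad s\in[n].
\]
Each side is a node or its negation, so each implication is a hard arc between literals. If $a\geq0\geq b$, no negation is needed. In the 2-SAT version, the hard arcs $(\neg\top,\top)$ and $(\bot,\neg\bot)$ fix the source and the sink.

By telescoping, $\Phi$ is an affine function of the $z_{it}$ plus a combination of products $z_{is}z_{jt}$, whose coefficients are nonpositive by the Monge property. Using the identities $-uv=u\bar v-u$, $u=u\bar\bot$ and $-u=\top\bar u-1$, we write $\Phi$ as a constant plus the capacity of the cut $S$ in a network with nonnegative capacities. Give the order arcs infinite capacity and compute a maximum flow from $\top$ to $\bot$. The capacity of a cut is the flow value plus its residual capacity. We let $w_0$ be the residual capacity on all arcs other than the order arcs, and zero on the latter. The remaining constant is $\Phi_0=\min_{x\in[n]^n}\Phi(x)\geq0$.
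\end{proof}

\section{Convex relaxations}\label{s:relax}

The doubly stochastic relaxation only enforces the budgets on average, which is too weak. For example, the matrix with all entries $1/n$ satisfies the relaxed constraints $x_1=\cdots=x_n$, although all their solutions have $n$ ties. We need the budgets to hold after conditioning on a few variables, so we use the hierarchy of \citet{Sher90}. It will be convenient not to normalize.

\begin{definition}{\bf (Pseudo-measures)}
A monomial of degree $d$ is a product of $d$ factors of the form $u$ or $\bar u$, with $u\in V$, viewed as a function on $\{0,1\}^V$. A pseudo-measure of degree $D\geq2$ is a linear functional $\nu$ on the span of the monomials of degree at most $D$, which is nonnegative on each of them. Its mass is $\nu(1)$. It is feasible iff, for $c=1,\ldots,m$ and every monomial $g$ of degree at most $D-2$,
\begin{equation}\label{eq:feas}
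\sum_{u,v}w_c(u,v)\,\nu(g\,u\bar v)\leq\nu(g).
\end{equation}
A function $f:V\to[0,1]$ is $\nu$-Lipschitz iff $f(u)-f(v)\leq\nu(u\bar v)$ for all $u,v\in V$.
\end{definition}

On any $D$ variables, $\nu$ is an ordinary nonnegative measure. If $\nu$ is feasible of degree $D\geq4$ and $a,b\in V$, then every nonnegative multiple of $g\mapsto\nu(a\bar b\,g)$ is feasible of degree $D-2$. For an integer $k\geq1$, we relax~\eqref{eq:cut} into
\begin{equation}\label{eq:lp}
\begin{array}{ll}
\mbox{minimize} & \sum_{u,v}w_0(u,v)\,\mu(u\bar v)\\
\mbox{subject to} & \mu(\top)=1,\quad\mu(\bot)=0,\\
& \mu(u\bar v)=0,\quad(u,v)\in\mathcal H,\\
& \mu\mbox{ is a feasible pseudo-measure of degree }2k+2\mbox{ and mass }1.
\end{array}
\end{equation}
For the 2-SAT version, we replace the first line by $\mu(uv)=\mu(\bar u\bar v)=0$ whenever $v=\neg u$. This linear program can be solved in time $N^{O(k)}$. Evaluation at a feasible set $S$ satisfies its constraints, so its value is a lower bound on that of the combinatorial problem. The marginals $f(u)=\mu(u)$ form a $\mu$-Lipschitz function.

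\section{Algorithms}\label{s:algos}

Throughout this section, $N\geq2$ and $q$ is an integer with $1000\ln N\leq q\leq N$. We set
\begin{equation}\label{eq:params}
\eta=q^{-1},\quad\kappa=q^{-2},\quad\sigma=q^{-3},\quad\tau=q^{-4},\quad\gamma=q^{-5},\quad k=\lceil\ln N/\ln q\rceil .
\end{equation}
In particular, $q\geq1000$ and $k\leq\ln N\leq q/1000$.

Thresholding a $\nu$-Lipschitz function at a uniform level cuts each arc with probability at most $\nu(u\bar v)$, but it may cut all the arcs of one budget together. We could first choose the threshold up to an error $\gamma$ and refine it later. Zooming in this way multiplies $\nu$ by $1/\gamma$, and the budgets~\eqref{eq:feas} weaken by the same factor at each step. The decomposition below avoids this loss. It splits the zoomed problem into many subproblems, and those that matter have bounded mass, whatever the mass of $\nu$.

\subsection{A max-min decomposition}
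Let $\nu$ be a pseudo-measure of degree at least four, and let $f$ be $\nu$-Lipschitz. Given {\em shifts} $\alpha,\beta\in\reals_+^V$, define for $a,b,v\in V$
\begin{equation}\label{eq:G}
G_{ab}(v)=f(a)-(1+\eta)\,\nu(a\bar b\bar v)+\eta\,\nu(a\bar bv)+\alpha_a-\beta_b,
\end{equation}
and let
\[
G_a(v)=\min_bG_{ab}(v),\qquad G(v)=\max_aG_a(v).
\]
The pairs that are nearly optimal at $v$ form the set
\[
R(v)=\{(a,b):G_a(v)\geq G(v)-\tau,\ G_{ab}(v)\leq G_a(v)+\tau\}.
\]

\begin{lemma}\label{lem:maxmin}
Suppose that all shifts are at most $\kappa$. Then, for all $a,b,u,v\in V$,
\begin{enumerate}
\item[(i)] $G_{ab}(u)-G_{ab}(v)\leq(1+2\eta)\,\nu(a\bar bu\bar v)$ and $G(u)-G(v)\leq(1+2\eta)\,\nu(u\bar v)$,
\item[(ii)] $|G(v)-f(v)|\leq\kappa$,
\item[(iii)] $\nu(a\bar b)\leq5/q$ whenever $(a,b)\in R(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
As a function of $v$, $G_{ab}(v)$ is a constant plus $(1+2\eta)\nu(a\bar bv)$. This gives the first inequality in (i). The second follows because $\nu(a\bar bu\bar v)\leq\nu(u\bar v)$, and a common bound on increments is preserved by minima and maxima.

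Write $G^0_{ab},G^0_a,G^0$ for the functions with zero shifts, which differ from $G_{ab},G_a,G$ by at most $\kappa$. Since $\nu(a\bar b\bar v)\leq\nu(a\bar v)$, the minimum over $b$ is attained at $b=v$, and
\[
G^0_a(v)=f(a)-(1+\eta)\,\nu(a\bar v),\qquad G^0_{ab}(v)\geq G^0_a(v)+\eta\,\nu(a\bar bv).
\]
Because $f$ is $\nu$-Lipschitz, we also have
\[
G^0_a(v)\leq f(v)-\eta\,\nu(a\bar v),\qquad G^0_v(v)=f(v).
\]
Hence $G^0=f$, which proves (ii). If $(a,b)\in R(v)$, these two displays show that $\eta\,\nu(a\bar bv)$ and $\eta\,\nu(a\bar v)$ are each at most $2\kappa+\tau$. Thus $\nu(a\bar b)\leq\nu(a\bar bv)+\nu(a\bar v)\leq q(4\kappa+2\tau)\leq5/q$.
\end{proof}

\subsection{Random shifts}
We now choose the shifts so that $R(v)$ is usually a single pair. We use two standard properties of exponential variables \citep[see][]{Mill13,Mill15}.

\begin{lemma}\label{lem:exp}
Let $Z_a=z_a+\xi_a$ for finitely many indices $a$, where the $z_a$ are constants and the $\xi_a$ are independent exponential variables with mean $\rho$. Then $\max_aZ_a$ has density at most $1/\rho$. For $j\geq1$, the probability that more than $j$ of the $Z_a$ lie within $\tau$ of the maximum is at most $(\tau/\rho)^j$.
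\end{lemma}
\begin{proof}
The density of $Z_a$ at $y$ is at most $\Prob[Z_a>y]/\rho$. The density of the maximum is thus at most $1/\rho$ times the probability that exactly one $Z_a$ exceeds $y$. For the second claim, condition on the $(j+1)$-th largest value $y$ and on the set of $j$ indices with larger values. These $j$ variables are then independent, each conditioned to exceed $y$, and each is at most $y+\tau$ with probability at most $1-e^{-\tau/\rho}\leq\tau/\rho$.
\end{proof}

We call shifts {\em admissible} if they are all at most $\kappa$ and $|R(v)|\leq q^2$ for every $v\in V$.

\begin{lemma}\label{lem:shifts}
Independent exponential shifts with mean $\sigma$ are admissible with probability at least $1-1/q$. Conditionally on admissibility, $\Expect|R(v)|\leq e^{5/q}$ for every $v\in V$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:exp} with $j=q$ to the family $(-G_{ab}(v))_b$ for each $a$ and $v$, given $\alpha$, and to the family $(G_a(v))_a$ for each $v$, given $\beta$. The shifts fail to be admissible with probability at most $2Ne^{-q}+(N^2+N)q^{-q}\leq1/q$.

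We now bound $\Expect|R(v)|$ without conditioning. Let $E_{ab}$ be the event that $a$ attains the maximum in $G(v)$ and $b$ attains the minimum in $G_a(v)$. These events are almost surely disjoint. Suppose that $(a,b)\in R(v)$, and add $2\tau$ to $\alpha_a$ and $\tau$ to $\beta_b$. Then $G_{ab}(v)$ increases by $\tau$, while $G_{ab'}(v)$ increases by $2\tau$ for $b'\neq b$. So $b$ attains the new minimum, and $G_a(v)$ increases by at least $\tau$. No other $G_{a'}(v)$ increases, hence $E_{ab}$ holds for the new shifts. This translation multiplies the density of the shifts by $e^{-3\tau/\sigma}=e^{-3/q}$, so
\[
\Prob[(a,b)\in R(v)]\leq e^{3/q}\,\Prob[E_{ab}].
\]
Summing gives $\Expect|R(v)|\leq e^{3/q}$. Conditioning multiplies this by at most $(1-1/q)^{-1}\leq e^{2/q}$.
\end{proof}

\subsection{Recursive rounding}
The procedure is described in Algorithm~\ref{alg:round}. Its recursive calls are valid because $f_{ab}$ is $\nu_{ab}$-Lipschitz, by Lemma~\ref{lem:maxmin}(i). The expected running time of $\Round_k$ is $N^{O(k)}$. We describe it with real random variables. Each test it makes compares to zero a quantity with polynomially bounded density, so polynomially many bits per variable suffice with overwhelming probability.

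\begin{algorithm}[ht]
\caption{$\Round_j(\nu,f)$.}\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE A pseudo-measure $\nu$ of degree $2j+2$ and a $\nu$-Lipschitz function $f:V\to[0,1]$.
\STATE If $j=0$, draw $\theta$ uniformly in $(0,1)$ and return $S=\{v:f(v)>\theta\}$.
\STATE Draw independent exponential shifts $\alpha,\beta$ with mean $\sigma$, repeating until they are admissible.
\STATE Draw $\theta$ uniformly in $[\kappa,1-\kappa-\gamma]$, independently of the shifts.
\STATE For all $a,b\in V$, with $G_{ab}$ as in~\eqref{eq:G}, set
\[
\nu_{ab}(g)=\frac{1+2\eta}{\gamma}\,\nu(a\bar b\,g),\qquad f_{ab}(v)=\min\Big\{1,\frac{(G_{ab}(v)-\theta)_+}{\gamma}\Big\}.
\]
\STATE Compute the sets $S_{ab}=\Round_{j-1}(\nu_{ab},f_{ab})$, using independent randomness.
\ENSURE The set $S=\bigcup_a\bigcap_bS_{ab}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sandwich}
The set $S=\Round_j(\nu,f)$ satisfies $\{f=1\}\subset S\subset\{f>0\}$, and cuts no arc with $\nu(u\bar v)=0$. If $j\geq1$, then
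\begin{equation}\label{eq:sandwich}
\{G_{ab}\geq\theta+\gamma\}\subset S_{ab}\subset\{G_{ab}>\theta\},\qquad\{G\geq\theta+\gamma\}\subset S\subset\{G>\theta\}.
\end{equation}
For all $j\geq0$ and every arc $(u,v)$,
\begin{equation}\label{eq:additive}
f(u)-f(v)-3\kappa\leq\Prob[S\mbox{ cuts }(u,v)]\leq(f(u)-f(v))_++7\kappa .
\end{equation}
\end{lemma}
\begin{proof}
All claims are immediate for $j=0$. For $j\geq1$, the inclusions for $S_{ab}$ hold by induction, and those for $S$ follow by taking intersections and unions. Lemma~\ref{lem:maxmin}(ii) and the range of $\theta$ then give $\{f=1\}\subset S\subset\{f>0\}$. If $\nu(u\bar v)=0$, then $\nu_{ab}(u\bar v)=0$ for all $a,b$, so no $S_{ab}$ cuts $(u,v)$, and neither does $S$.

By~\eqref{eq:sandwich}, the arc is cut whenever $f(v)+\kappa\leq\theta\leq f(u)-\kappa-\gamma$, and all such values lie in the range of $\theta$. It is only cut if $f(v)-\kappa-\gamma<\theta<f(u)+\kappa$. The range of $\theta$ has length between $1-3\kappa$ and $1$, which gives~\eqref{eq:additive}.
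\end{proof}

In a call with pseudo-measure $\nu$, we call $\ell=(1+2\eta)\nu(u\bar v)$ the {\em length} of the arc $(u,v)$. Note that
\begin{equation}\label{eq:child}
\nu_{ab}(u\bar v)\leq\ell/\gamma .
\end{equation}
The next lemma traces the cutting of a short arc to a nearly optimal pair.

\begin{lemma}\label{lem:blame}
Let $j\geq1$, and suppose that $S$ cuts an arc $(u,v)$ of length $\ell\leq\tau-\gamma$. Then there is a pair $(a,b)\in R(u)$ such that $S_{ab}$ cuts $(u,v)$. Moreover, any pair $(a,b)$ such that $S_{ab}$ cuts $(u,v)$ satisfies
\begin{equation}\label{eq:window}
G_{ab}(u)-\ell-\gamma<\theta<G_{ab}(u),
\end{equation}
whether or not $S$ cuts the arc.
\end{lemma}
\begin{proof}
If $S_{ab}$ cuts $(u,v)$, then $G_{ab}(u)>\theta$ and $G_{ab}(v)<\theta+\gamma$ by~\eqref{eq:sandwich}, and Lemma~\ref{lem:maxmin}(i) gives~\eqref{eq:window}. Since $u\in S$, there is an $a$ such that $u\in S_{ab}$ for all $b$, hence $G_a(u)>\theta$. Since $v\notin S$, there is a $b$ with $v\notin S_{ab}$, and $G(v)<\theta+\gamma$. So $S_{ab}$ cuts the arc, and both $G_{ab}(u)$ and $G(u)$ are less than $\theta+\gamma+\ell\leq G_a(u)+\tau$. This means that $(a,b)\in R(u)$.
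\end{proof}

We first use this to show that the recursion loses almost nothing in expectation.

\begin{proposition}\label{prop:mean}
The set $\Round_j(\nu,f)$ cuts each arc $(u,v)$ with probability at most $e^{16j/q}\,\nu(u\bar v)$.
\end{proposition}
\begin{proof}
For $j=0$, this is the Lipschitz condition. Let $j\geq1$, set $\lambda=e^{16(j-1)/q}$, and note that the density of $\theta$ is at most $e^{1/q}$.

Suppose first that $\ell>\tau-\gamma=(q-1)\gamma$. By~\eqref{eq:sandwich} and Lemma~\ref{lem:maxmin}(i), the arc is only cut if $G(u)-\ell-\gamma<\theta<G(u)$. This has probability at most $e^{1/q}\ell\,q/(q-1)\leq e^{5/q}\nu(u\bar v)$.

Now let $\ell\leq\tau-\gamma$. Fix the shifts and a pair $(a,b)$. Let $J$ be the integral, over the range of $\theta$, of the conditional probability that $S_{ab}$ cuts the arc. The integrand vanishes outside the interval~\eqref{eq:window}, which has length $\ell+\gamma$. If $\ell\leq\gamma/q$, then induction and~\eqref{eq:child} give
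\[
J\leq(\ell+\gamma)\,\lambda\ell/\gamma\leq e^{1/q}\lambda\ell .
\]
If $\ell>\gamma/q$, we apply~\eqref{eq:additive} to the recursive call instead. Since
\[
\int_\reals\big(f_{ab}(u)-f_{ab}(v)\big)_+\,d\theta=\big(G_{ab}(u)-G_{ab}(v)\big)_+\leq\ell,
\]
we get $J\leq\ell+7\kappa(q+1)\ell\leq e^{8/q}\ell$. In both cases, $J\leq e^{8/q}\lambda\ell$. The set $R(u)$ depends only on the shifts, so Lemmas~\ref{lem:blame} and~\ref{lem:shifts} bound the probability that $S$ cuts the arc by
\[
\Expect|R(u)|\cdot e^{1/q}\cdot e^{8/q}\lambda\ell\leq e^{14/q}\lambda\ell\leq e^{16j/q}\,\nu(u\bar v).\qedhere
\]
\end{proof}

We now show that all budgets are approximately met at once. This is where the mass bound of Lemma~\ref{lem:maxmin}(iii) is used.

\begin{proposition}\label{prop:load}
Let $\mu$ be a feasible pseudo-measure of degree $2k+2$ and mass one, and let $f$ be $\mu$-Lipschitz. With probability at least $1-N^{-2}$, the set $S=\Round_k(\mu,f)$ satisfies
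\begin{equation}\label{eq:K}
\max_{1\leq c\leq m}w_c(S)\leq K,\qquad\mbox{where }K=21\,q^{18}\ln(6mN^2).
\end{equation}
\end{proposition}
\begin{proof}
We follow arcs down the recursion tree. The root {\em holds} all arcs. A call with $j\geq1$ {\em charges} each arc it holds whose length exceeds $\gamma/q$. It passes each other arc $(u,v)$ that it holds to all children $(a,b)\in R(u)$ satisfying~\eqref{eq:window}, which then hold it. Leaves charge nothing. By Lemma~\ref{lem:blame}, every arc cut by $S$ is charged by some call or held by some leaf.

By Lemma~\ref{lem:shifts}, the expected number of children receiving a given uncharged arc is at most
\begin{equation}\label{eq:pass}
e^{5/q}\cdot e^{1/q}\cdot(1+1/q)\gamma\leq e^{7/q}\gamma .
\end{equation}
Since $q^k\geq N$, the probability that some leaf holds an arc is at most $N^2(2q^{-5})^k\leq N^{-2}/2$. It remains to bound the charged weight.

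Fix one of the weights $w=w_c$, with $c\geq1$. For a call $\Round_j(\nu,\cdot)$, let $W$ be the sum of $w(u,v)\nu(u\bar v)$ over the arcs it holds. Let $X$ be the total weight, with multiplicity, of the arcs charged by this call and its descendants. All pseudo-measures in the tree are feasible. By Lemma~\ref{lem:maxmin}(iii), a call other than the root that holds an arc has mass at most $(1+2\eta)\gamma^{-1}\cdot5/q\leq6q^4$. Taking $g=1$ in~\eqref{eq:feas}, we get
\begin{equation}\label{eq:W}
W\leq6q^4\quad\mbox{for every call},
\end{equation}
and $W\leq1$ at the root. Set $s=1/(21q^{18})$ and $C_j=2q^6e^{10j/q}$, so that $C_j\leq3q^6$ for $j\leq k$. We claim that, conditionally on the draws made by the ancestors of the call,
\begin{equation}\label{eq:mgf}
\Expect\,e^{sX}\leq e^{sC_jW}.
\end{equation}

For $j=0$, we have $X=0$. For $j\geq1$, write $W=W'+W''$, where $W'$ comes from the arcs charged by the call itself. These arcs satisfy $2q^6\nu(u\bar v)\geq1$, so their total weight is at most $C_jW'$. Let $Y$ be the sum of the quantities $W$ of all children. Given the shifts and $\theta$, the children run independently, so induction yields
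\[
\Expect\,e^{sX}\leq e^{sC_jW'}\;\Expect\,e^{sC_{j-1}Y}.
\]
By~\eqref{eq:child} and~\eqref{eq:pass}, we have $\Expect Y\leq e^{9/q}W''$. Because the shifts are admissible, each arc is passed to at most $q^2$ children, so~\eqref{eq:child} and~\eqref{eq:W} give
\[
Y\leq q^2\cdot(1+2\eta)\gamma^{-1}\cdot6q^4\leq7q^{11}.
\]
Hence $sC_{j-1}Y\leq1/q$. Using $e^z\leq1+e^{1/q}z$ on $[0,1/q]$, we get
\[
\Expect\,e^{sC_{j-1}Y}\leq1+e^{10/q}sC_{j-1}W''\leq e^{sC_jW''},
\]
which proves~\eqref{eq:mgf}. At the root, $sC_kW\leq1$, so $\Prob[X>K]\leq e/(6mN^2)\leq1/(2mN^2)$. A union bound over the $m$ weights completes the proof.
\end{proof}

\section{Applications \& lower bounds}\label{s:apps}

\subsection{Min-max cuts}
We keep the notation of~\eqref{eq:params} and~\eqref{eq:K}.

\begin{theorem}\label{th:cut}
Suppose that problem~\eqref{eq:cut} is feasible with optimal value $\OPT$, and let $q$ be an integer with $1000\ln N\leq q\leq N$. In expected time $N^{O(k)}$, and with probability at least $1/2$, we can find a set $S$ that contains $\top$, omits $\bot$, cuts no hard arc, and satisfies
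\[
w_0(S)\leq e^{18k/q}\,\OPT,\qquad\max_{1\leq c\leq m}w_c(S)\leq K .
\]
\end{theorem}
\begin{proof}
Solve~\eqref{eq:lp} and run $\Round_k(\mu,f)$ with $f(u)=\mu(u)$. Lemma~\ref{lem:sandwich} takes care of $\top$, $\bot$ and the hard arcs. By Proposition~\ref{prop:mean} and Markov's inequality, $w_0(S)\leq(1+2/q)e^{16k/q}\OPT$ with probability at least $2/(q+2)$. By Proposition~\ref{prop:load}, both bounds hold together with probability at least $2/(q+2)-N^{-2}\geq1/q$. We repeat $q$ times and keep the cheapest set satisfying~\eqref{eq:K}.
\end{proof}

\begin{corollary}\label{cor:minmax}
Given a directed graph on $N$ nodes with $m$ nonnegative cost functions, a randomized algorithm finds an $s$-$t$ cut whose largest cost is within a factor $O(\log^{18}N\,\log mN)$ of optimal, in time $N^{O(\log N/\log\log N)}$. For each fixed $\epsilon>0$, the factor $O(N^\epsilon\log mN)$ is achieved in randomized polynomial time.
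\end{corollary}
\begin{proof}
A zero optimum is detected by a reachability test. Otherwise, we guess the optimum within a factor two among polynomially many values, rescale the costs, and apply Theorem~\ref{th:cut} with $w_0=0$. We take $q=\lceil1000\ln N\rceil$ for the first bound and $q=\lceil N^{\epsilon/18}\rceil$ for the second, assuming $\epsilon\leq1$. Instances of bounded size are solved by enumeration.
\end{proof}

\subsection{2-SAT with budgets}
Nonmonotone constraints require us to separate every literal from its negation, as in algorithms for 2-SAT clause deletion \citep{Klei97}. We do so by rounding several perturbations of the marginals.

\begin{theorem}\label{th:sat}
Suppose that the 2-SAT version of~\eqref{eq:cut} is feasible with optimal value $\OPT$. Let $q$ be an integer with $1000\ln N\leq q\leq N$, and set $T=\lceil900\ln^2N\rceil$. In expected time $N^{O(k)}$, and with probability at least $1/2$, we can find a set $S$ that contains exactly one literal of each pair, cuts no hard arc, and satisfies
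\[
w_0(S)\leq9T\,\OPT,\qquad\max_{1\leq c\leq m}w_c(S)\leq2TK .
\]
\end{theorem}
\begin{proof}
Let $\mu$ solve the relaxation. Then $d(u,v)=\mu(u\bar v)+\mu(\bar uv)$ is a pseudometric with $d(u,\neg u)=1$. Draw independent exponential variables $\xi_a$ with mean $\rho=1/(8\ln N)$, and set
\[
h(u)=\max_{a\in V}\big(\xi_a-d(a,u)\big),\qquad f(u)=\min\Big\{1,\frac{\mu(u)+h(u)}{2}\Big\}.
\]
We have $h\geq0$, $h(u)-h(v)\leq d(u,v)$ and $\mu(u)-\mu(v)+d(u,v)=2\mu(u\bar v)$, so $f$ is $\mu$-Lipschitz.

With probability at least $1-N^{-3}$, all $\xi_a$ are less than $1/2$. In that case $f=(\mu+h)/2$, and $h(u)$ equals the maximum $\tilde h(u)$ taken only over the nodes $a$ with $d(a,u)<1/2$. These balls around $u$ and $\neg u$ are disjoint, so $\tilde h(u)$ and $\tilde h(\neg u)$ are independent. By Lemma~\ref{lem:exp}, their difference lies in any given interval of length $\rho/4$ with probability at most $1/4$. Hence $|f(u)-f(\neg u)|\geq\rho/16$ with probability at least $1/2$. By~\eqref{eq:additive}, the set $\Round_k(\mu,f)$ contains exactly one of $u$ and $\neg u$ with probability at least
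\[
\frac12\Big(\frac{1}{128\ln N}-3\kappa\Big)\geq\frac{1}{300\ln N}.
\]

Repeat this independently $T$ times to get sets $S_1,\ldots,S_T$, and let $\chi(u)\in\{0,1\}^T$ record which of them contain $u$. With probability at least $1-N^{-2}$, we have $\chi(u)\neq\chi(\neg u)$ for all $u$. We then set $S=\{u:\chi(u)>\chi(\neg u)\}$, in the lexicographic order. This set contains exactly one literal of each pair. If $S$ cuts $(u,v)$, then some $S_r$ cuts $(u,v)$ or its mirror, since otherwise
\[
\chi(u)\leq\chi(v)<\chi(\neg v)\leq\chi(\neg u)<\chi(u).
\]
Thus $S$ cuts no hard arc, and $w_c(S)\leq2\sum_rw_c(S_r)$ for $c=0,\ldots,m$. By Proposition~\ref{prop:load}, all $S_r$ satisfy~\eqref{eq:K}, except with probability $TN^{-2}\leq10^{-3}$. By Proposition~\ref{prop:mean}, the expectation of $2\sum_rw_0(S_r)$ is at most $3T\,\OPT$, so this sum exceeds $9T\,\OPT$ with probability at most $1/3$.
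\end{proof}

\subsection{Semi-supervised seriation}
We can now state our main result on permutation problems.

\begin{theorem}\label{th:main}
Suppose that problem~\eqref{eq:perm} is feasible with optimal value $\OPT$, and let $q$ be an integer with $3000\ln n\leq q\leq n$, where $n\geq2$. In expected time $n^{O(\log n/\log q)}$, and with probability at least $1/2$, we can find a vector $x\in[n]^n$ that satisfies all side constraints, with
\[
\ties(x)=O(q^{18}\log^3n),\qquad\Phi(x)\leq O(\log^2n)\,\OPT .
\]
If the problem is monotone, then $\Phi(x)\leq\big(1+O(1/\log q)\big)\OPT$. In particular, we get $O(\log^{21}n)$ ties in time $n^{O(\log n/\log\log n)}$, and $O(n^\epsilon)$ ties in polynomial time for each fixed $\epsilon>0$. In both cases, the cost factor for monotone problems is $1+o(1)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:encode}, and note that $1000\ln N\leq q\leq N$. Feasible permutations correspond to sets that meet all budgets, so the optimum of the cut problem is $\OPT-\Phi_0$, with $\Phi_0\geq0$. We use Theorem~\ref{th:sat} in general, and Theorem~\ref{th:cut} in the monotone case, where $k/q=O(1/\log q)$. The last claims follow by taking $q=\lceil3000\ln n\rceil$ and $q=\lceil n^{\epsilon/19}\rceil$ with $\epsilon\leq1$, and solving instances of bounded size by enumeration.
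\end{proof}

The number of ties cannot be made constant in polynomial time unless $\mathrm{NP}\subset\mathrm{BPP}$. Indeed, sorting a solution of the constraints $|x_i-x_j|\leq b$, imposed on the edges of a graph, gives an ordering of bandwidth at most $(b+1)\ties(x)$, and bandwidth is NP-hard to approximate within any constant \citep{Dube11}. We do not know whether polylogarithmically many ties can be reached in polynomial time for all instances of~\eqref{eq:perm}.

\subsection{Three variables per constraint}
With three variables per constraint, finding any integer solution is NP-hard. The relaxations of \citet{Foge13} and \citet{Lim14} return real positions, so one might still hope for a real solution whose coordinates are well spread. Our last result rules this out.

\begin{proposition}\label{prop:three}
Given linear constraints on $x\in\reals^n$, each involving at most three variables and with polynomially bounded integer coefficients, it is NP-hard to distinguish between the following cases.
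\begin{enumerate}
\item[(i)] Some permutation satisfies the constraints.
\item[(ii)] Every real solution has at least $(n/3)^{1/5}$ coordinates in some interval of length less than one.
\end{enumerate}
\end{proposition}
\begin{proof}
We reduce from positive one-in-three satisfiability \citep{Scha78}. We are given triples from $[M]$, with $M\geq4$, and ask for $u\in\{0,1\}^M$ whose sum on each triple is one. Set $n=3M^5$. Assign distinct base positions, among the multiples of $3M^2$ in $[3M^2,n-3M^2]$, to the following fewer than $M^3$ objects: a base $B_i$ for each $i\in[M]$, and a base $B_{iar}$ for each $i\in[M]$ and integers $0<a<r\leq M$.

For $i\in[M]$, write $u_i=x_i-B_i$. We impose $0\leq u_i\leq1$, and require the $u_i$ to sum to one on each triple. For each $(i,a,r)$ and each $l\in[M]$, we constrain a new coordinate to equal
\[
B_{iar}+l\,(ru_i-a).
\]
The remaining coordinates are free.

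If the instance is satisfiable, take a Boolean solution $u$. Each $ru_i-a$ is a nonzero integer of absolute value at most $M$. The constrained coordinates are therefore distinct elements of $[n]$, and the free ones complete them to a permutation.

If it is not satisfiable, consider any real solution. Some $u_i$ is at distance at least $1/4$ from $\{0,1\}$, since otherwise rounding $u$ would satisfy all triples. By Dirichlet's approximation theorem, there are integers $1\leq r\leq M$ and $a$ with $|ru_i-a|<1/M\leq1/4$, and our choice of $i$ forces $0<a<r$. The $M$ coordinates attached to $(i,a,r)$ then lie in an interval of length less than one.
\end{proof}

\end{document}
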